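\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\arcsinh}{\operatorname{arcsinh}}

\begin{document}

\title{Quantized-Codeword Caching and the Storage Cost of Beamforming in Large-Scale Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Base stations (BSs) gain file diversity by caching different parts of a file, and beamforming gain by caching the same part. We determine the best tradeoff between the two in two large-network limits, allowing nonlinear and cross-file caching and arbitrary decoders. Both limits are governed by the inequality $\beta(1-e^{-c})\ge 4\sinh^2(R/2)$. Here $R$ is the delivery rate and $c$ the storage per file at each BS, in nats per symbol, and $\beta$ is the signal-to-interference-plus-noise ratio that beamforming would give with unlimited caches.
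First, we consider a Poisson network with positive thermal noise and path loss exponent $2<\alpha\le4$, in which the $M$ nearest BSs know the channel and serve a typical user, and the others act as Gaussian noise. We find the optimal successful transmission probability as $M\to\infty$, for every rate and popularity distribution. The effective cache size grows as $M^{2-\alpha/2}$ (as $\ln^2M$ if $\alpha=4$), with an explicit constant.
Then, we consider a fully loaded interference network with equal path gains, fixed signal-to-noise ratio and proportionally many BSs and users. Each BS has a mild peak power limit and knows only its own current channels, and each user knows its own channels. We find the limiting number of BSs needed per user exactly at an infinite sequence of cache sizes, and within an additive constant at all others.
In both networks, these results are attained by caching quantized channel codewords, with no successive interference cancelation.
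\end{abstract}

\section{Introduction}

The cache of a base station (BS) holds a small share of a content library, so it is attractive to let many BSs serve a request together. In \cite{JC}, Jiang and Cui partition each file, store one coded or uncoded subfile at each BS of a Poisson network, and let the user collect subfiles from up to $M$ nearest BSs by successive interference cancelation (SIC). They ask how communication, caching and computation capabilities together limit performance. A related design is optimized in \cite{XT}. In \cite{LL,Chen,Feng}, BSs that hold the same content transmit it jointly, which strengthens the signal at the cost of duplicated storage. These works optimize over prescribed families of designs, and so leave open what the best use of the caches is.

Information-theoretic results give partial answers. In \cite{MN,NMA}, the authors study the degrees of freedom of cache-aided interference networks with global channel knowledge. In \cite{HND}, overlapping caches are used for beamforming at low signal-to-noise ratio (SNR), and are shown to be approximately optimal when there is one receiver or one transmitter. Note that these results do not identify the storage needed for a given rate at a given SNR.

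With one user and one file, the problem is the Gaussian multiple-access diamond channel \cite{TK,KLC,SK}. The closest earlier result is due to Saeedi Bidokhti, Kramer and Shamai \cite{SKS}. For identical relays, they obtain the capacity when the link rate is small, when it lies in an interval $[C_L,C_U]$, and when it permits full cooperation. The range between $C_U$ and full cooperation is left open. As we shall see, this is the range that matters for large caching networks, in which each BS is weak and the caches overlap heavily.

In this paper, we solve the caching problem in two such networks. The contributions are as follows.
\begin{itemize}
\item First, we prove a storage--rate inequality for any number of BSs with any gains. We match it with a \emph{quantized-codeword (QC) caching design}, in which a file is channel coded first and each BS stores one of $L$ coarse descriptions of the codeword. This also gives exact capacities of the diamond channel above $C_U$.

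\item Then, we consider the network of \cite{JC} with two changes: thermal noise is positive, and the serving BSs know the channel. For path loss exponent $2<\alpha\le4$ and caches of $K$ files, we show that as $M\to\infty$ the best of all designs delivers, asymptotically, the $KG_M$ most popular files, for an explicit $G_M\to\infty$. In the same network, the corresponding gain of the coded design of \cite{JC} stays bounded.

\item Next, we let the BSs serve many users at once, so that the interference is created by the design itself. We assume equal path gains, a fixed SNR and slot length, local knowledge of the current fading at the BSs, and a mild peak power limit. We show that the same inequality governs the large-network limit, even for optimal decoders that know their own channels. The main step is to prove that any signal which beamforms from local channel knowledge must cause nearly Gaussian interference, with a covariance that controls the useful signals.
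\end{itemize}

Several ingredients are borrowed. Quantizing a transmit signal is the compression strategy for cloud radio access networks \cite{Park}. For exactly $L$ identical relays, the operating point of our code is the point $C_U$ of \cite{SKS}, where it is reached by Marton coding and proved optimal. What is new is that this point cannot be improved by spreading the same total amplitude over any number of BSs, each with its own cache, and that it remains optimal under multiuser interference. Our converse uses the Knothe--Rosenblatt map in the manner of Talagrand \cite{Tal} and Rioul \cite{Rioul}; transport methods are applied to a different relay problem in \cite{BWO}. Our decoder is a nearest-neighbor decoder as in \cite{Lap}, and our multiuser precoder is the conjugate beamformer of cell-free systems \cite{Ngo}.

\section{System Model and Performance Metric}

The library $W=(W_1,\dots,W_N)$ consists of independent files, each uniform on $e^{nR}$ values. A file is delivered in $n$ complex symbols, and $R>0$ is fixed. Logarithms are natural, rounding of codebook sizes is suppressed, and $\langle x,y\rangle=\operatorname{Re}(x^*y)$. The limit $n\to\infty$ is always taken before the network grows.

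\subsection{Network Models}

\emph{Poisson model.} The BSs form a planar Poisson process of density $\lambda_b$, at distances $d_1\le d_2\le\cdots$ from a typical user. Each has power $P$. The path loss exponent is $\alpha>2$, the fading coefficients $h_j$ are i.i.d.\ $\CN(0,1)$ and constant during delivery, and the noise power is $\sigma^2>0$. The $M$ nearest BSs serve the user, and the signals of the others are modeled as white Gaussian noise. After normalization, the user receives
\begin{equation}\label{eq:poisson}
y=\sum_{j=1}^M g_j\frac{h_j}{|h_j|}X_j+z,\qquad
g_j^2=\frac{P|h_j|^2d_j^{-\alpha}}{\sigma^2+P\sum_{k>M}|h_k|^2d_k^{-\alpha}},
\end{equation}
where $g_j\ge0$ and $z\sim\CN(0,I_n)$. File $i$ is requested with probability $a_i$, where $a_1\ge\dots\ge a_N$. The \emph{state} $\omega$ consists of the locations, the fading and any randomness used by the design. It is independent of $W$ and known to all nodes.

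\emph{Loaded model.} There are $U$ users and $M=\lceil mU\rceil$ BSs, where $m>0$ is fixed, and $N$ is any multiple of $U$. The $n$ symbols are divided into slots of a fixed length $T$. In slot $b$, user $u$ receives
\begin{equation}\label{eq:loaded}
y_{ub}=\sqrt{\gamma/M}\sum_{j=1}^Mh_{ujb}X_{jb}+z_{ub}\in\mathbb C^T .
\end{equation}
The $h_{ujb}$ and the noise entries are i.i.d.\ $\CN(0,1)$, and the total received SNR $\gamma>0$ is fixed. User $u$ requests file $f_u$, and all users are served simultaneously.

\subsection{Caching Designs}

BS $j$ stores $Z_j$, an arbitrary function of the whole library taking at most $e^{nKR}$ values. Thus $K$ is the cache size in files. In the Poisson model, $K\ge1$, and we even allow $Z_j$ to depend on $\omega$. In the loaded model, $K=\mu N$ for a fixed $\mu\in(0,1]$, and $Z_j$ depends on neither the fading nor the requests.

The QC design has an integer parameter $L\ge1$ and a storage rate $c$. For each cached file, draw the following points independently and uniformly from the sphere of radius $\sqrt n$ in $\mathbb C^n$: a codeword $v(w)$ for each value $w$ of the file, and $L$ quantizers of $e^{nc}$ points each. The $l$th \emph{description} $x_l$ of the file is the point of quantizer $l$ nearest to its codeword. The BSs are divided into $L$ groups, and each BS of group $l$ stores the index of $x_l$. This placement uses no channel knowledge.

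\subsection{File Transmission and Reception}

In the Poisson model, $X_j$ is any function of $Z_j$, $\omega$ and the request, with $\E[\|X_j\|^2\mid\omega]\le n$ for every request. The decoder is any function of $y$, $\omega$ and the request.

In the loaded model, $X_{jb}$ is any function of $Z_j$, the request vector $f$ and the current local fading $(h_{ujb})_{u\le U}$. For every $f$, we require
\begin{equation}\label{eq:power}
\sum_b\E\|X_{jb}\|^2\le n,\qquad \|X_{jb}\|^2\le TA .
\end{equation}
The peak-to-average ratio $A=A_U$ is any sequence with $A\to\infty$ and $A\ln U/U\to0$. User $u$ applies any decoder to its output, $f$ and its own channels $h_u=(h_{ujb})_{j,b}$.

Under the QC design, the BSs of group $l$ send $x_l$ with aligned phases. The user finds, in each quantizer separately, the point nearest to the received vector. It adds these $L$ points and outputs the codeword nearest to the sum. Nothing is canceled at any step.

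\subsection{Performance Metric}

In the Poisson model, we use an outage criterion, as in \cite{JC}. A file is \emph{$\epsilon$-delivered} in state $\omega$ if its decoding error probability given $\omega$ is at most $\epsilon$. The optimal successful transmission probability is
\[
q^*=\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\text{designs}}\ \sum_{i=1}^Na_i\Pr[\text{file $i$ is $\epsilon$-delivered}].
\]
Let $F$ be the linear interpolation of $F(k)=\sum_{i\le k}a_i$, with $F(0)=0$ and $F(x)=1$ for $x\ge N$. It is nondecreasing and concave, so $F(tx)\le tF(x)$ for $t\ge1$.

The loaded model is \emph{feasible} if there are designs for which the error probability of every user, under every request vector, tends to zero as $n\to\infty$.

\section{Performance Analysis of QC Caching Design}

In this section, we first bound the rate of an arbitrary design, and then show where the QC design meets the bound.

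\begin{Lem}[Storage--Rate Inequality]\label{lem:converse}
Let $Z_1,\dots,Z_M$ be finite-valued random variables and let $\Omega$ be any random variable. Let $s_j\in\mathbb C^\nu$ be a function of $(Z_j,\Omega)$ with $\E\|s_j\|^2<\infty$. Put $S=\sum_js_j$ and $Y=S+z$, where $z\sim\CN(0,I_\nu)$ is independent of $(Z_1,\dots,Z_M,\Omega)$. Then
\begin{equation}\label{eq:main}
2\sinh\frac{I(S;Y\mid\Omega)}{2\nu}\le\sum_{j=1}^M\sqrt{\frac{\E\|s_j\|^2}{\nu}\left(1-e^{-H(Z_j)/\nu}\right)} .
\end{equation}
\end{Lem}
\begin{IEEEproof} See Appendix A. \end{IEEEproof}

Lemma~\ref{lem:converse} says that a BS with storage rate $c$ contributes at most a fraction $\sqrt{1-e^{-c}}$ of its amplitude, whatever the other BSs store. For real $L\ge1$, define
\begin{equation}\label{eq:cb}
c(L)=\ln\Big(1+\frac{e^R-1}{L}\Big),\qquad \beta(L)=(1-e^{-R})(L+e^R-1).
\end{equation}
These functions parameterize the boundary of the inequality, since
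\begin{equation}\label{eq:identity}
\beta(L)\big(1-e^{-c(L)}\big)=(e^R-1)(1-e^{-R})=4\sinh^2(R/2).
\end{equation}

\begin{Lem}[Performance of QC Design]\label{lem:qc}
Let $L\ge1$ be an integer, $\beta>\beta(L)$ and $\bar c>c(L)$. There are $c\in(c(L),\bar c)$ and $\delta>0$ for which the QC design has the following property. Suppose that $y=\frac{\sqrt\beta}{L}\sum_lx_l+z$, where $z$ is conditionally independent of the file and its codebooks given $(x_1,\dots,x_L)$. Suppose also that, with probability tending to one,
\begin{equation}\label{eq:noise}
\|z\|^2\le(1+\delta)n,\qquad |\langle z,x_l\rangle|\le\delta n\quad\text{for all } l.
\end{equation}
Then the error probability, averaged over the codebooks, tends to zero as $n\to\infty$.
\end{Lem}
\begin{IEEEproof} See Appendix B. \end{IEEEproof}

\begin{Cor}[Capacity of Diamond Channel]\label{cor:diamond}
Consider \eqref{eq:poisson} with fixed gains $g_j$ and one file, of which each BS stores $nc$ nats. Let $B=\sum_jg_j$. The capacity $C$ satisfies
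\begin{equation}\label{eq:cap}
C\le2\arcsinh\Big(\tfrac12B\sqrt{1-e^{-c}}\Big).
\end{equation}
(i) Equality holds if $(c,B^2)=(c(L),\beta(L))$ for some $R$ and integer $L$, and the BSs can be split into $L$ groups with equal sums of $g_j$.
(ii) If all $g_j=g$, and $c\to0$, $Mg^2\to0$ and $B\sqrt c\to x\in(0,\infty)$, then $C\to2\arcsinh(x/2)$.
\end{Cor}
\begin{IEEEproof}
Fano's inequality and Lemma~\ref{lem:converse} give \eqref{eq:cap}. Both functions in \eqref{eq:cb} increase strictly with $R$, so in case (i) Lemma~\ref{lem:qc} applies at every rate below $R$. In case (ii), fix $R<2\arcsinh(x/2)$ and let $L=\lceil(e^R-1)/c\rceil$. Then $c(L)<c$, $c\beta(L)\to4\sinh^2(R/2)<x^2$ and $L/M=O(Mg^2)\to0$. Apply Lemma~\ref{lem:qc} to $L$ groups of $\lfloor M/L\rfloor$ BSs.
\end{IEEEproof}

For identical BSs with $M$ a proper multiple of $L\ge2$, the points in (i) lie in the range left open in \cite{SKS}.

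\section{Performance Optimization over All Caching Designs}

\subsection{Performance Optimization in Poisson Model}

Define $B_M=\sum_{j\le M}g_j$ and
\begin{equation}\label{eq:GM}
b_M=\frac{\sqrt{\pi P}}{2\sigma}(\pi\lambda_b)^{\alpha/4}\sum_{j=1}^Mj^{-\alpha/4},\qquad
G_M=\frac{R\,b_M^2}{4\sinh^2(R/2)} .
\end{equation}

\begin{Thm}[Optimal Performance in Poisson Model]\label{thm:poisson}
For all $M$ and $\alpha>2$,
\begin{equation}\label{eq:finite}
q^*\le\E\,F\Big(\frac{KRB_M^2}{4\sinh^2(R/2)}\Big).
\end{equation}
If $2<\alpha\le4$ and $R,P,\sigma^2,\lambda_b>0$ are fixed, then
\[
q^*-F(KG_M)\to0\qquad\text{as }M\to\infty,
\]
uniformly in $N$, $K$ and the popularity distribution. The limit is attained by QC caching of the most popular files, with each BS choosing its group independently and uniformly.
\end{Thm}
\begin{IEEEproof} See Appendix C. \end{IEEEproof}

Theorem~\ref{thm:poisson} shows that the network acts as a single cache of $KG_M$ files. The sum in \eqref{eq:GM} is asymptotic to $\frac{4}{4-\alpha}M^{1-\alpha/4}$ for $\alpha<4$, and to $\ln M$ for $\alpha=4$. For $\alpha>4$, $\sup_MB_M$ is almost surely finite, so by \eqref{eq:finite} the gain of every design saturates. For $\alpha\le4$, the theorem also shows that cross-file coding, channel-aware placement and interference cancelation bring no first-order improvement over the QC design.

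\begin{Rem}[Relation with Partition-based Caching]
In the coded design of \cite{JC}, a file split into $k$ subfiles takes $1/k$ of a file of storage. With thermal noise, its delivery requires $P|h_k|^2d_k^{-\alpha}\ge\sigma^2R/k$. By Markov's inequality for the $p$th moment, this has probability $O(k^{p(1-\alpha/2)})$ for every $p$, and hence at most $C_0/k$ for some $C_0$ independent of $M$. The success probabilities of the files therefore sum to at most $C_0K$. So that design achieves at most $F(C_0K)$, however large the SIC capability is.
\end{Rem}

\subsection{Performance Optimization in Loaded Model}

In the loaded model, a design could try to shape the interference, or to make it decodable. The next lemma limits both options. It concerns one slot. We write $h_u=(h_{uj})_{j\le M}$, and $\mathsf W_2$ for the quadratic Wasserstein distance.

\begin{Lem}[Interference under Local Channel Knowledge]\label{lem:clt}
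Let $X_j\in\mathbb C^T$ be any function of $(h_{uj})_{u\le U}$ with $\|X_j\|^2\le TA$. Let $\bar X_j$ and $C_j$ be its mean and covariance matrix, and put $v_{uj}=\E[h_{uj}X_j]$ and $\bar C=\frac1M\sum_jC_j$. Then
\begin{equation}\label{eq:bessel}
\sum_{u=1}^Uv_{uj}v_{uj}^*\preceq C_j .
\end{equation}
Moreover, the conditional law $\mathcal L_u$ of $M^{-1/2}\sum_jh_{uj}X_j$ given $h_u$ satisfies
\begin{equation}\label{eq:clt}
\frac1U\sum_{u=1}^U\E\,\mathsf W_2^2\Big(\mathcal L_u,\ \CN\big(M^{-1/2}\textstyle\sum_j(h_{uj}\bar X_j+v_{uj}),\,\bar C\big)\Big)\le\delta_U(1+\tr\bar C),
\end{equation}
where $\delta_U\to0$ as $U\to\infty$, and $\delta_U$ does not depend on the functions $X_j$.
\end{Lem}
\begin{IEEEproof} See Appendix D. \end{IEEEproof}

Thus a typical user sees three terms. The first, $\sum_jh_{uj}\bar X_j$, has the same law at every user, so it carries a vanishing amount of information per user. The second is the beamformed signal. The third is nearly Gaussian interference, and \eqref{eq:bessel} ties the size of the second to the size of the third in every direction.

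\begin{Thm}[Optimal Performance in Loaded Model]\label{thm:loaded}
Fix $R$, $\gamma$, $T$, $m$ and $\mu$ in the loaded model, and let $\beta=m\gamma/(1+\gamma)$.
\begin{itemize}
\item[(a)] If $\beta(1-e^{-\mu R})<4\sinh^2(R/2)$, the model is infeasible for all large $U$.
\item[(b)] If $\mu R>c(L)$ and $\beta>\beta(L)$ for some integer $L\ge1$, the model is feasible for all large $U$, using the QC design.
\end{itemize}
\end{Thm}
\begin{IEEEproof} See Appendix E. \end{IEEEproof}

By \eqref{eq:identity}, the two parts meet at every integer $L$. That is,
\begin{equation}\label{eq:points}
\mu=\frac1R\ln\Big(1+\frac{e^R-1}{L}\Big),\qquad m=\Big(1+\frac1\gamma\Big)(1-e^{-R})(L+e^R-1)
\end{equation}
is a boundary point of the limiting feasible region. For any other $\mu$, let $L_\mu=(e^R-1)/(e^{\mu R}-1)$. The least sufficient $\beta$ then lies between $\beta(L_\mu)$ and $\beta(\lceil L_\mu\rceil)$. This determines the number of BSs needed per user to within $1+1/\gamma$, and the relative gap vanishes as $\mu\to0$.

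If $\mu=1$, each BS can compute the descriptions from the stored files, so the proof of (b) applies with $L=1$. Hence the limiting capacity per user with full caches is $\ln(1+\beta)$. In this model, conjugate beamforming is therefore asymptotically optimal among all precoders, linear or not.

\section{Numerical Results}

In this section, we evaluate Theorem~\ref{thm:loaded} at $4$ bits per symbol, that is, $R=\ln16$. The baseline partitions each file into $1/\mu$ independent subfiles, and lets one of $1/\mu$ equal groups of BSs beamform each subfile. With interference treated as Gaussian noise, the user then sees a multiple-access channel of sum capacity $\ln(1+\mu\beta)$. So the baseline needs $\beta\ge(e^R-1)/\mu$ even with ideal SIC. The table lists the threshold values of $\beta$, which at high SNR is the number of BSs per user. For $\mu=1/2$ and $1/4$, the QC entries allow an arbitrarily small excess of storage.
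\begin{center}
\begin{tabular}{l|ccccc}
Cached fraction $\mu$ & $1$ & $1/2$ & $1/4$ & $1/8$ & $1/16$\\ \hline
Lower bound, all designs & 15 & 18.75 & 28.13 & 48.01 & 88.39\\
QC design & 15 & 18.75 & 28.13 & 48.75 & 89.06\\
Partition baseline & 15 & 30 & 60 & 120 & 240
\end{tabular}
\end{center}
Halving full caches doubles the number of BSs that the baseline needs, whereas the true cost is $25\%$. As $\mu\to0$, the ratio of the baseline to the optimum tends to $R/(1-e^{-R})$. Partitioning with beamforming is thus nearly optimal at low rates, and loses an unbounded factor at high rates.

\section{Conclusion}

We proved a storage--rate inequality for arbitrary caching designs, and showed that caching quantized codewords meets it in two large networks. This gave the asymptotically optimal successful transmission probability of a noisy Poisson network with $2<\alpha\le4$ and channel-aware BSs. It also gave the boundary points \eqref{eq:points} of the tradeoff between storage, rate and load in an equal-gain interference network with local channel knowledge. Neither optimum requires SIC. We have not determined the optimum for the noise-free Poisson network, for loaded networks with unequal path gains or richer channel knowledge, or exactly between consecutive points \eqref{eq:points}.

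\section*{Appendix A: Proof of Lemma~\ref{lem:converse}}

Multiply all vectors by $\sqrt2$ and regard them as elements of $\mathbb R^k$ with $k=2\nu$, so that $z$ is standard normal. We construct a standard normal vector $G$ that is strongly correlated with $S$, and then show that no $s_j$ can be strongly correlated with $G$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

Fix a coordinate $t$, and condition on $(\Omega,Y_1,\dots,Y_{t-1})$. Write $\E_t$ for the conditional expectation. Under this conditioning, $S_t$ takes finitely many values, and $z_t$ is standard normal and independent of $S_t$. The density of $Y_t$ is $p(y)=\E_t\phi(y-S_t)$. Define
\[
\tau(y)=\Phi^{-1}\big(\E_t\Phi(y-S_t)\big),\qquad G_t=\tau(Y_t).
\]
Then $G_t$ is conditionally standard normal. Hence $G=(G_1,\dots,G_k)$ is standard normal and independent of $\Omega$.

We have $\tau'=p/(\phi\circ\tau)>0$. The function $J=\phi\circ\Phi^{-1}$ is concave, because $J''=-1/J$. Jensen's inequality gives
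\[
p(y)=\E_tJ(\Phi(y-S_t))\le J(\E_t\Phi(y-S_t))=\phi(\tau(y)),
\]
so $\tau'\le1$. Also, $\tau(y)-y$ is bounded, since $S_t$ is. Two integrations by parts, whose boundary terms therefore vanish, give $\E_t[z_t\tau(Y_t)]=\E_t\tau'(Y_t)$ and
\[
\E_t[Y_t\tau(Y_t)]=-\int y\,(\phi\circ\tau)'(y)\,dy=\int\phi(\tau(y))\,dy=\E_t\frac1{\tau'(Y_t)} .
\]
Subtracting, we obtain $\E_t[S_tG_t]=\E_t[2\sinh\ell_t]$, where $\ell_t=-\ln\tau'(Y_t)\ge0$. Since $\ell_t=\ln\phi(G_t)-\ln p(Y_t)$,
\[
\sum_t\E\ell_t=\sum_t\big(h(Y_t\mid\Omega,Y_1,\dots,Y_{t-1})-h(z_t)\big)=I(S;Y\mid\Omega).
\]
As $\sinh$ is convex on $[0,\infty)$, it follows that
\begin{equation}\label{eq:lower}
\E\langle S,G\rangle\ge2k\sinh\big(I(S;Y\mid\Omega)/k\big).
\end{equation}

Next, let $\hat G_j=\E[G\mid Z_j,\Omega]$. We have $I(G;Z_j,\Omega)=I(G;Z_j\mid\Omega)\le H(Z_j)$. The Gaussian rate--distortion bound gives $\E\|G-\hat G_j\|^2\ge ke^{-2H(Z_j)/k}$, so $\E\|\hat G_j\|^2\le k(1-e^{-2H(Z_j)/k})$. Therefore
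\[
\E\langle s_j,G\rangle=\E\langle s_j,\hat G_j\rangle\le\sqrt{k\,\E\|s_j\|^2\,(1-e^{-2H(Z_j)/k})}.
\]
Sum over $j$, compare with \eqref{eq:lower}, divide by $k$ and undo the scaling. This gives \eqref{eq:main}.

\section*{Appendix B: Proof of Lemma~\ref{lem:qc}}

Put $g=\sqrt\beta/L$, $\rho=1-e^{-c}$ and $\kappa=1+(L-1)\rho$. At $c=c(L)$ and $\beta=\beta(L)$, direct substitution gives $\kappa=(1-\rho)e^R$ and $g^2\kappa(1-\rho)=\rho$. The ratio $\kappa/(1-\rho)=1+L(e^c-1)$ increases with $c$. Since $\beta>\beta(L)$, we can choose $c\in(c(L),\bar c)$ with $g^2\kappa(1-\rho)>\rho$ and $\kappa>(1-\rho)e^R$. Equivalently,
\begin{equation}\label{eq:two}
\frac{g^2\kappa^2}{g^2L\kappa+1}>\rho,\qquad \frac{L\rho}{\kappa}>1-e^{-R}.
\end{equation}

Call the cosine of the angle between two vectors of $\mathbb R^{2n}$ their correlation. We use the standard spherical cap estimate: for fixed $t\in(0,1)$, a uniform point has correlation at least $t$ with a given vector with probability $(1-t^2)^{n+o(n)}$.

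Let $v$ be the codeword of the file. By the cap estimate, the correlation of $x_l$ with $v$ tends to $\sqrt\rho$ in probability. Given $v$, the components of the $x_l$ orthogonal to $v$ are independent and isotropic. Hence $\langle x_l,x_{l'}\rangle/n\to\rho$ for $l\ne l'$. Together with \eqref{eq:noise}, this gives, with probability tending to one,
\[
\langle y,x_l\rangle/n\ge g\kappa-\delta-o(1),\qquad \|y\|^2/n\le g^2L\kappa+1+(2gL+1)\delta+o(1).
\]
By \eqref{eq:two}, we can choose $\delta$ so small that each $x_l$ then has correlation greater than some fixed $t>\sqrt\rho$ with $y$.

Condition on the file, $v$, the selected indices and points, and $z$. The other points of quantizer $l$ are independent and uniform on the set of points farther from $v$ than $x_l$. With probability tending to one, this set covers at least half of the sphere. The probability that one of these points has correlation at least $t$ with $y$ is then at most $2e^{nc}(1-t^2)^{n+o(n)}$, which tends to zero. So all $L$ descriptions are decoded correctly.

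Finally, the correlation of $\sum_lx_l$ with $v$ tends to $\sqrt{L\rho/\kappa}$. The other codewords are independent of this sum. By the second inequality in \eqref{eq:two}, the cap estimate and the union bound, $v$ is the nearest codeword with probability tending to one.

\section*{Appendix C: Proof of Theorem~\ref{thm:poisson}}

\emph{Upper bound.} Fix a design and a state in which $D\ge1$ files are $\epsilon$-delivered. Run the $D$ deliveries with the same library and independent noises, and concatenate the outputs into a vector $Y$ of length $\nu=Dn$. The contribution of BS $j$ is a function of $Z_j$ with mean energy at most $g_j^2\nu$, and $H(Z_j)/\nu\le KR/D$. Fano's inequality, applied to each of the $D$ files, gives $I(S;Y)\ge\nu R'$ with $R'=(1-\epsilon)R-(\ln2)/n$. By Lemma~\ref{lem:converse} and $1-e^{-x}\le x$,
\[
2\sinh(R'/2)\le B_M\sqrt{KR/D}.
\]
The $D$ files have total popularity at most $F(D)$. Averaging over the state, and letting $n\to\infty$ and $\epsilon\to0$, proves \eqref{eq:finite}.

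Now let $2<\alpha\le4$. Put $w_j=j^{-\alpha/4}$, $H_M=\sum_{j\le M}w_j$ and $\kappa_0=(\pi\lambda_b)^{\alpha/4}\sqrt P/\sigma$. Then $H_M\to\infty$ and $b_M=\frac{\sqrt\pi}2\kappa_0H_M$. Almost surely, $\pi\lambda_bd_j^2/j\to1$, and the interference in \eqref{eq:poisson} tends to zero as $M\to\infty$. Hence, for any $j_0=j_0(M)\to\infty$,
\begin{equation}\label{eq:gj}
g_j=(1+o(1))\kappa_0w_j|h_j|\quad\text{uniformly in } j_0<j\le M.
\end{equation}
Any fixed number of the $g_j$ stay bounded. Also, $\E|h_j|=\sqrt\pi/2$, and $\sum_jw_j(|h_j|-\sqrt\pi/2)$ converges almost surely because $\sum_jw_j^2<\infty$. Thus $B_M/b_M\to1$ almost surely. For every $\eta>0$, \eqref{eq:finite} now gives
\[
q^*\le(1+\eta)F(KG_M)+\Pr[B_M^2>(1+\eta)b_M^2]\le F(KG_M)+\eta+o(1).
\]

\emph{Lower bound.} Fix $\eta\in(0,1)$. Let $\beta=(1-\eta)^2b_M^2$, and let $L$ be the largest integer with $\beta(L)<\beta$. Then $L\sim\beta/(1-e^{-R})$, which is of order $H_M^2$. Use Lemma~\ref{lem:qc} with $\bar c=(e^R-1)/L>c(L)$. Each BS can then store one description of each of the $D$ most popular files, where $D$ is the smaller of $N$ and
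\[
\lfloor KRL/(e^R-1)\rfloor=(1+o(1))(1-\eta)^2KG_M .
\]

We claim that, with probability tending to one, the sum of $g_j$ over the serving BSs of every group is at least $\sqrt\beta/L$. Take $j_0=\lceil(\ln L)^{4/(\alpha-2)}\rceil$, so that $H_{j_0}\le j_0=o(H_M)$. Let $\xi_l$ be the sum of $w_j|h_j|$ over the BSs $j_0<j\le M$ in group $l$. It is a sum of independent nonnegative terms, one for each $j$. Its mean is $(1+o(1))\sqrt\pi H_M/(2L)$, and the second moments of its terms sum to
\[
V\le L^{-1}\sum_{j>j_0}w_j^2=O\big(1/(L\ln^2L)\big).
\]
Such a sum satisfies $\Pr[\xi_l\le\E\xi_l-t]\le e^{-t^2/(2V)}$, by the Chernoff bound and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. With $t=\eta\E\xi_l/2$, this probability is at most $e^{-c_1\ln^2L}$ for some $c_1>0$. The union bound over $l$ and \eqref{eq:gj} prove the claim.

On this event, the BSs cancel their channel phases, and each group scales its amplitude down to exactly $\sqrt\beta/L$. The user then sees the channel of Lemma~\ref{lem:qc} with independent Gaussian noise, which satisfies \eqref{eq:noise}. By Markov's inequality over the codebooks, each cached file is $\epsilon$-delivered with conditional probability tending to one as $n\to\infty$. Hence
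\[
q^*\ge(1-o(1))F(D)\ge(1-\eta)^2F(KG_M)-o(1).
\]
All error terms are uniform in $N$, $K\ge1$ and the popularities, and $\eta$ is arbitrary.

\section*{Appendix D: Proof of Lemma~\ref{lem:clt}}

The conjugates of $h_{1j},\dots,h_{Uj}$ are orthonormal and have zero mean. Bessel's inequality, applied to $t^*(X_j-\bar X_j)$ for each $t\in\mathbb C^T$, gives \eqref{eq:bessel}.

For \eqref{eq:clt}, replace $X_j$ by $(X_j-\bar X_j)/\sqrt{1+\tr\bar C}$. This divides the left side by $1+\tr\bar C$. It therefore suffices to show that the left side tends to zero along any sequence of families with
\[
\bar X_j=0,\qquad \tr\bar C\le1,\qquad \|X_j\|^2\le A'=4TA .
\]
Passing to subsequences, we may assume that $\bar C$ converges to some $C$. Let $u$ be uniform on $\{1,\dots,U\}$ and independent of the fading, so that expectations include the average over $u$. Define
\[
\xi_j=\E[X_j\mid u,h_{uj}],\qquad \Psi_j=\E[X_jX_j^*\mid u,h_{uj}]-C_j .
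\]
For a function of independent variables, the centered conditional expectations given the single variables are orthogonal projections onto mutually orthogonal subspaces. Hence
\begin{equation}\label{eq:proj}
\E\|\xi_j\|^2\le\frac{\tr C_j}{U},\qquad \E\|\Psi_j\|_F^2\le\frac{\E\|X_j\|^4}{U}\le\frac{A'\tr C_j}{U}.
\end{equation}
Splitting according to whether $|h_{uj}|^2\le2\ln U$, and using $\|\xi_j\|^2\le A'$, we get
\begin{equation}\label{eq:xi}
\frac1M\sum_j\E\big[|h_{uj}|^2\|\xi_j\|^2\big]\le\frac{2\ln U}{U}+\frac{A'(1+2\ln U)}{U^2}\to0 .
\end{equation}

\emph{Mean.} The mean of $\mathcal L_u$ is $M^{-1/2}\sum_jh_{uj}\xi_j$. Given $u$, the terms $h_{uj}\xi_j$ are independent with means $v_{uj}$. By \eqref{eq:xi}, its mean square distance from $M^{-1/2}\sum_jv_{uj}$ tends to zero.

\emph{Covariance.} Given $(u,h_u)$, the $X_j$ are independent. So the covariance matrix of $\mathcal L_u$ is
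\[
\bar C+\frac1M\sum_j(|h_{uj}|^2-1)C_j+\frac1M\sum_j|h_{uj}|^2\Psi_j-\frac1M\sum_j|h_{uj}|^2\xi_j\xi_j^* .
\]
The first sum has mean squared Frobenius norm $M^{-2}\sum_j\|C_j\|_F^2\le A'/M$. The second has mean norm at most $\sqrt{2A'/U}$, by \eqref{eq:proj} and the Cauchy--Schwarz inequality. The third is controlled by \eqref{eq:xi}. Thus the covariance tends to $C$ in $L^1$. Repeat these estimates with $X_jX_j^{\mathsf T}$ in place of $X_jX_j^*$ and $h_{uj}^2$ in place of $|h_{uj}|^2$. Since $\E h_{uj}^2=0$, they show that the pseudo-covariance of $\mathcal L_u$ tends to zero in $L^1$.

\emph{Normality.} After centering, $\mathcal L_u$ is the law of a sum of independent vectors of norm at most $2\sqrt{A'/M}\max_j|h_{uj}|$. This bound tends to zero in probability, because $A\ln U/U\to0$. The Lindeberg--Feller theorem in $\mathbb R^{2T}$ now applies. Weak convergence together with convergence of second moments implies convergence in $\mathsf W_2$. So the distance from the centered law to $\CN(0,\bar C)$ tends to zero in probability. Its square is at most twice the sum of the traces of the two covariances, which converges in $L^1$. The square is therefore uniformly integrable, and its expectation tends to zero. Adding the squared distance between the means proves \eqref{eq:clt}.

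\section*{Appendix E: Proof of Theorem~\ref{thm:loaded}}

\subsection*{Proof of (a)}

Suppose that the model is feasible for infinitely many $U$. Take such a $U$ and a sequence of designs with vanishing error probabilities. Fix $\theta\in(0,1/2)$ and $\eta>0$. We replace the network by an auxiliary Gaussian channel to which Lemma~\ref{lem:converse} applies.

\emph{Step 1: the auxiliary channel.} Fix a request vector $f$. Given $W$, the signals in slot $b$ satisfy the hypotheses of Lemma~\ref{lem:clt}. Let $\bar X_{jb}$, $C_{jb}$ and $v_{ujb}$ be the quantities defined there. They are functions of $Z_j$. Put
\[
\Gamma_b=\frac\gamma M\sum_jC_{jb},\qquad S_{ub}=\sqrt{\gamma/M}\sum_jv_{ujb}.
\]
By \eqref{eq:power}, $\sum_b\E\tr\Gamma_b\le\gamma n$.

Round the $T^2$ real parameters of the Hermitian matrix $\Gamma_b$ to the nearest multiples of $\eta/(4T)$, and add $\frac\eta2I$. The result $Q_b$ satisfies $\Gamma_b\preceq Q_b\preceq\Gamma_b+\eta I$. The sequence $Q=(Q_b)_b$ is specified by $nT$ integers whose absolute values have average mean bounded in terms of $\gamma,T,\eta$. By the maximum entropy bound for integer variables, $H(Q)\le\kappa_1n$, where $\kappa_1$ depends only on $\gamma,T,\eta$.

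Using fresh independent standard complex Gaussian variables $h'_{jb}$ and vectors $z^0_b$, $z'_{ub}$, define
\[
Y^0_b=\sqrt{\gamma/M}\sum_jh'_{jb}\bar X_{jb}+\sqrt\theta\,z^0_b,\qquad
Y'_{ub}=S_{ub}+\Sigma_b^{1/2}z'_{ub},
\]
where $\Sigma_b=(1-2\theta)I+Q_b$. Let $\Omega_f=(h',Y^0,Q)$. This variable is shared by all $U$ users. The signal part of $Y^0$ has mean energy at most $\gamma n$, so
\begin{equation}\label{eq:genie}
I(W;\Omega_f)\le\kappa_2n,\qquad \kappa_2=\kappa_1+\ln(1+\gamma/\theta).
\end{equation}

\emph{Step 2: the auxiliary outputs almost determine the requested files.} Let $V_u$ be the noiseless part of \eqref{eq:loaded} over all slots. Given $(W,h_u)$, its slots are independent, because each $X_{jb}$ uses only the fading of slot $b$. Conditionally on $(W,h_u)$, couple $V_{ub}$ optimally, and independently over $b$, with
\[
\hat V_{ub}\sim\CN\Big(\sqrt{\gamma/M}\sum_jh_{ujb}\bar X_{jb}+S_{ub},\ Q_b\Big).
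\]
Changing a Gaussian covariance from $\Gamma_b$ to $Q_b$ costs at most $\tr(Q_b-\Gamma_b)\le\eta T$ in $\mathsf W_2^2$. So \eqref{eq:clt}, \eqref{eq:power} and the triangle inequality give
\[
\frac1U\sum_u\E\|V_u-\hat V_u\|^2\le\epsilon_Un,\qquad \epsilon_U=4\gamma\delta_U+2\eta .
\]

Write the thermal noise as $\sqrt{1-\theta}\,z^1+\sqrt\theta\,z^2$, with $z^1,z^2$ standard and independent of each other and of everything else. Then $y_u=\hat y_u+e_u$, where
\[
\hat y_u=\hat V_u+\sqrt{1-\theta}\,z^1,\qquad e_u=V_u-\hat V_u+\sqrt\theta\,z^2 .
\]
Consequently,
\[
H(W_{f_u}\mid\hat y_u,h_u)\le H(W_{f_u}\mid y_u,h_u)+I(W_{f_u};e_u\mid\hat y_u,h_u).
\]
The first term on the right is $o(n)$ by Fano's inequality. The second is at most
\[
h(e_u)-h(\sqrt\theta z^2)\le n\ln\big(1+\E\|V_u-\hat V_u\|^2/(\theta n)\big).
\]
For each $u$, the triple $(W,h_u,\hat y_u)$ has the same law as $(W,h',Y^0+Y'_u)$. Averaging over $u$ and using Jensen's inequality, we obtain
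\begin{equation}\label{eq:fano}
\frac1U\sum_uH(W_{f_u}\mid\Omega_f,Y'_u)\le n\ln(1+\epsilon_U/\theta)+o(n).
\end{equation}

\emph{Step 3: the whole library.} Choose $N/U$ request vectors in which every file appears exactly once in total. Build the auxiliary channel for each, with the same library and independent fresh variables. Let $\Omega$ collect the $\Omega_f$, and let $Y'$ collect all the outputs $Y'_u$, which have total length $\nu=Nn$. The $\Omega_f$ are conditionally independent given $W$, so \eqref{eq:genie} gives $I(W;\Omega)\le\nu\kappa_2/U$. With \eqref{eq:fano},
\begin{align}
I(W;Y'\mid\Omega)&=H(W)-I(W;\Omega)-H(W\mid\Omega,Y')\notag\\
&\ge\nu\big(R-\kappa_2/U-\ln(1+\epsilon_U/\theta)-o(1)\big).\label{eq:info}
\end{align}

The matrices $\Sigma_b$ are determined by $\Omega$. Multiplying each $Y'_{ub}$ by $\Sigma_b^{-1/2}$ gives the channel of Lemma~\ref{lem:converse}, where $s_j$ collects the vectors $\sqrt{\gamma/M}\,\Sigma_b^{-1/2}v_{ujb}$ over $f$, $u$ and $b$. For this channel, $I(S;Y\mid\Omega)=I(W;Y'\mid\Omega)$ and $H(Z_j)/\nu\le\mu R$. By \eqref{eq:bessel} and $Q_b\succeq\Gamma_b$,
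\[
\sum_j\|s_j\|^2\le\sum_{f,b}\tr(\Sigma_b^{-1}\Gamma_b)\le\sum_{f,b}\tr\big[((1-2\theta)I+\Gamma_b)^{-1}\Gamma_b\big].
\]
The right side is a sum of $\lambda/(1-2\theta+\lambda)$ over $\nu/U$ eigenvalues $\lambda$, whose average has mean at most $\gamma$. This function of $\lambda$ is increasing and concave. Jensen's inequality and the Cauchy--Schwarz inequality yield
\[
\Big(\sum_j\sqrt{\E\|s_j\|^2/\nu}\Big)^2\le\frac MU\cdot\frac{\gamma}{1-2\theta+\gamma}.
\]
Insert this and \eqref{eq:info} into \eqref{eq:main}. Let $n\to\infty$, $U\to\infty$, $\eta\to0$ and $\theta\to0$, in that order. We obtain $4\sinh^2(R/2)\le\beta(1-e^{-\mu R})$, which proves (a).

\subsection*{Proof of (b)}

Take $c$ and $\delta$ from Lemma~\ref{lem:qc} with $\bar c=\mu R$, and use independent QC codebooks for the $N$ files. Form $L$ groups of $\lfloor M/L\rfloor$ BSs, and silence the remaining BSs. Let $x_{ulb}$ be slot $b$ of description $l$ of file $f_u$. BS $j$ in group $l$ forms
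\[
\tilde X_{jb}=U^{-1/2}\sum_{u=1}^Uh_{ujb}^*\,x_{ulb}
\]
and sends its projection $X_{jb}$ onto the ball of radius $\sqrt{TA}$. Both constraints in \eqref{eq:power} hold. Fix $f$ and a user $u$. The expectations below are over fading and noise, given the descriptions.

First, we bound the effect of the projection on the mean output. We have $\E[h_{ujb}\tilde X_{jb}]=U^{-1/2}x_{ulb}$. The projection error $r(\tilde X)=\tilde X-X$ is $1$-Lipschitz and vanishes on the ball. Let $\tilde X^-$ be $\tilde X_{jb}$ without its $u$th term. It is independent of $h_{ujb}$, so $\E[h_{ujb}r(\tilde X^-)]=0$. With $p_{lb}=U^{-1}\sum_{u'}\|x_{u'lb}\|^2$, each of $\tilde X_{jb}$ and $\tilde X^-$ leaves the ball with probability at most $p_{lb}/(TA)$. Since $\E|h_{ujb}|^4=2$, the Cauchy--Schwarz inequality gives
\[
\big\|\E[h_{ujb}r(\tilde X_{jb})]\big\|^2=\big\|\E[h_{ujb}(r(\tilde X_{jb})-r(\tilde X^-))]\big\|^2\le\frac{4\|x_{ulb}\|^2p_{lb}}{UTA}.
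\]
Every description is uniform on the sphere, so $\sum_b\|x_{u'lb}\|^4\le(T+2)n$ for all $u',l$ with probability tending to one. On this event, the same bound holds for $\sum_b\|x_{ulb}\|^2p_{lb}$. Summing over the BSs, we find that
\[
\E y_u=\frac{\sqrt{\gamma m}}{L}\sum_lx_{ul}+\Delta,\qquad \|\Delta\|^2\le\zeta_Un,
\]
where $\zeta_U=O(1/A+1/U)$ does not depend on $n$.

Next, the slots of $y_u-\E y_u$ are independent with zero mean. For fixed $U$, their fourth moments are uniformly bounded, by the peak constraint. Their total mean energy is at most
\[
n+\frac\gamma M\sum_{j,b}\E\big[|h_{ujb}|^2\|\tilde X_{jb}\|^2\big]\le n\big(1+\gamma+\gamma/U\big).
\]
By Chebyshev's inequality, with probability tending to one, $\|y_u-\E y_u\|^2$ exceeds this bound by at most $o(n)$, and $\langle y_u-\E y_u,x_{ul}\rangle=o(n)$ for each $l$.

Hence, for all large $U$, we have $y_u/\sqrt{1+\gamma}=\frac{\sqrt\beta}L\sum_lx_{ul}+z$ with $z$ satisfying \eqref{eq:noise}. The vector $z$ depends on file $f_u$ and its codebooks only through its descriptions. By Lemma~\ref{lem:qc}, the error probability averaged over the codebooks tends to zero. There are finitely many pairs $(f,u)$, so one deterministic sequence of codebooks works for all of them. This proves (b).

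\end{document}
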